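# Limits of Joint Class Proportion and Optimal Transport under Target Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study JCPOT, the scaling algorithm of Redko, Courty, Flamary and Tuia for estimating class proportions under target shift. It was introduced as a solver for an entropic transport problem. We prove that it always converges, but in general not to the solution of that problem. We characterize its possible outputs exactly, and show that its worst-case approximation ratio is the inverse of the smallest optimal proportion.

We then prove a statistical lower bound. Suppose that target shift holds exactly, all classes are present, all sample sizes are of order $N$, and the regularization $\epsilon$ tends to zero. Take any linearly independent, compactly supported class densities and any positive proportion vector $\rho$. We append $d$ coordinates of bounded, centered noise with the same covariance at every point. If $d\gg\min(\log N,1/\epsilon)$, JCPOT converges to $\rho$, while the minimizer of its objective converges to the true proportions. This threshold is optimal: in dimension $o(\min(\log N,1/\epsilon))$, JCPOT recovers the target distribution for all uniformly bounded class distributions. Replacing one arithmetic mean by a geometric mean makes the algorithm converge to the minimizer.

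## 1 INTRODUCTION

A classifier is often trained on labeled *source* samples and then used on a *target* population in which the same classes occur with different frequencies. This situation is called target shift. To correct for it, one has to estimate the target frequencies without labels. Established methods use expectation maximization (Saerens et al., 2002), kernel embeddings (Zhang et al., 2013) or confusion matrices (Lipton et al., 2018).

Redko et al. (2019) proposed a method based on optimal transport (OT), called Joint Class Proportion and Optimal Transport (JCPOT). It has two parts. The first is an objective, the average entropic transport cost from the reweighted sources to the target. The second is a matrix scaling algorithm, presented as iterative Bregman projections for that objective. The method has been included in the POT library (Flamary et al., 2021) and remains in use, for instance on single-cell data (Khodabandeh Yalabadi et al., 2026).

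Three lines of work might appear to justify the algorithm. Iterative Bregman projections onto affine sets converge to the constrained minimizer (Csiszár, 1975; Benamou et al., 2015), with known rates (Peyré, 2026). Minimizers of empirical transport costs over mixture weights have vanishing excess risk in fixed dimension (Bigot et al., 2022). Finally, in the work closest to our main construction, Landa et al. (2021) proved that doubly stochastic scaling of a Gaussian kernel removes high-dimensional heteroskedastic noise. None of these results covers JCPOT, because one of its two steps is not the Bregman projection that the problem requires. We know of no earlier analysis of what the algorithm computes.

In this paper, we give such an analysis with matching positive and negative results. The algorithm minimizes its objective minus a linear term that accumulates along the run. This implies a multiplicative guarantee, and we show that the guarantee is exact: every positive vector that satisfies it is the output on some data set with the same normalized objective. Our main result, Proposition 5, shows that the discrepancy persists in large samples drawn from the model for which the method was designed. In high dimension, noise that carries no additional information about the label can move the output to any prescribed positive vector. The same noise asymptotically changes the objective only by a constant. The failure is therefore distinct from the slow convergence of empirical Wasserstein distances.

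Section 2 recalls the objective and the algorithm. Section 3 describes the output on an arbitrary data set, and Section 4 gives the statistical results. All proofs are in the Supplementary Material.

## 2 OPTIMAL TRANSPORT AND JCPOT

### 2.1 Basics and Notations

There are $C\ge2$ classes and $K\ge1$ sources, with weights $\lambda_k>0$ that sum to one. Source $k$ consists of $n^{(k)}$ points $x_i^{(k)}$. Its class $c$ has index set $I_c^{(k)}$, of size $n_c^{(k)}\ge1$. The target consists of points $x_1,\dots,x_n$ with uniform weights $b$. The cost is $M^{(k)}_{ij}=\|x_i^{(k)}-x_j\|^2$. We drop the superscript $(k)$ when one source is fixed, and also inside sums over $k$.

Let $\Delta_C$ be the probability simplex, with vertices $e_c$. A vector is *positive* if all its entries are. For $h\in\Delta_C$, the vector $D_2h$ gives mass $h_c/n_c$ to each $i\in I_c$. We write $\Pi(a,b)$ for the couplings of $a$ and $b$, and $W_2$ for the quadratic Wasserstein distance. The letter $u$ denotes the uniform probability vector or matrix of the appropriate size, and $\mathrm{KL}(p|q)=\sum p\log(p/q)$.

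### 2.2 Entropic Regularization

For a probability vector $a$ on one source, and for $h\in\Delta_C$, set

$$T(a)=\min_{\gamma\in\Pi(a,b)}\big\{\langle\gamma,M\rangle+\epsilon\,\mathrm{KL}(\gamma|u)\big\},\qquad F_\epsilon(h)=\sum_k\lambda_kT(D_2h).$$

We take $\epsilon>0$, and write $F_0$ for the unregularized cost. Up to a positive factor and an additive constant, $F_\epsilon$ is objective (6) of Redko et al. (2019). It is strictly convex, because the entropic cost is strictly convex in $\gamma$ and $h$ is a linear function of $\gamma$. We denote its minimizer by $h^\star$.

To a potential $f\in\mathbb R^{n^{(k)}}$ we associate

$$g_j(f)=-\epsilon\log\Big(\frac1{n^{(k)}}\sum_ie^{(f_i-M_{ij})/\epsilon}\Big),\qquad \gamma(f)_{ij}=\frac{e^{(f_i+g_j(f)-M_{ij})/\epsilon}}{n^{(k)}n},$$

together with $\Psi(f)=\langle b,g(f)\rangle$ and the row sums $r(f)=\gamma(f)\mathbf 1$. The column sums of $\gamma(f)$ are $b$. The entropic cost of any $\gamma\in\Pi(a,b)$ equals $\langle a,f\rangle+\Psi(f)+\epsilon\,\mathrm{KL}(\gamma|\gamma(f))$. Hence

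$$T(a)\ge\langle a,f\rangle+\Psi(f),\quad\text{with equality if and only if }a=r(f).\tag{1}$$

By the theorem of Sinkhorn (1967), every positive $a$ equals $r(f)$ for some $f$, which is unique up to an additive constant.

### 2.3 The Algorithm

JCPOT starts from the kernels $e^{-M/\epsilon}$. Each pass scales the columns to $b$, reads off class proportions $h$, and scales the rows to $D_2h$. In terms of potentials, it is the following iteration.

> **Algorithm 1 (JCPOT).** Set $f^0=0$ in every source. For $t=0,1,\dots$:
>
> 1. In every source, compute $\gamma^t=\gamma(f^t)$ and $r^t=r(f^t)$.
> 2. Set $H_c^t=\prod_k\big(\sum_{i\in I_c}r_i^t\big)^{\lambda_k}$, $\;Z^t=\sum_cH_c^t$ and $h^t=H^t/Z^t$.
> 3. In every source, set $f_i^{t+1}=f_i^t+\epsilon\log\dfrac{h_c^t}{n_cr_i^t}$ for $i\in I_c$.

This is Algorithm 1 of Redko et al. (2019), with the diagonal factors placed as their marginal constraints and their Proposition 4 prescribe. Dividing by $Z^t$ only normalizes the reported vector, since the next column scaling removes scalar factors.

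Let $\mathrm{AM}_c$ and $\mathrm{GM}_c$ denote the arithmetic and geometric means over $I_c$. The sum in step 2 is $n_c\mathrm{AM}_c(r^t)$. We call *geometric variant* the algorithm that uses $n_c\mathrm{GM}_c(r^t)$ instead. This is the update given by the usual barycenter computation of Benamou et al. (2015) when the row sums are required to be equal within each class.

The difference is already visible with one source and one target point. Algorithm 1 then returns $h_c\propto n_c\mathrm{AM}_c(e^{-M/\epsilon})$, whereas $h^\star_c\propto n_c\mathrm{GM}_c(e^{-M/\epsilon})$. For small $\epsilon$, the algorithm favors the class with the nearest point, and the objective favors the class with the smallest average cost.

## 3 THE OUTPUT OF JCPOT

In this section, the data and $\epsilon>0$ are arbitrary.

### 3.1 Convergence

**Proposition 1.** *The iterates $h^t$ of Algorithm 1 converge to a positive vector $\hat h$, and the couplings $\gamma^t$ converge to the optimal couplings for $F_\epsilon(\hat h)$. Moreover,*

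$$\hat h=\operatorname*{arg\,min}_{h\in\Delta_C}\big\{F_\epsilon(h)-\langle\tau,h\rangle\big\},\qquad \tau_c=\epsilon\sum_{t\ge0}\sum_k\lambda_k\log\frac{\mathrm{AM}_c(r^t)}{\mathrm{GM}_c(r^t)}\in[0,\infty).$$

*The iterates of the geometric variant converge to $h^\star$.*

Thus a class receives a permanent discount whenever its points get unequal masses during the run. The limit satisfies all the marginal constraints, so monitoring those constraints does not reveal the discount.

### 3.2 The Exact Guarantee

Let $\beta=\sum_k\lambda_k\Psi(0)\ge0$. By (1), this is the smallest cost attainable when the source marginals are unconstrained. We call $\mathcal E=F_\epsilon-\beta\ge0$ the *normalized objective*.

**Proposition 2.** *Fix $K$, $\lambda$, $\epsilon$ and a data set in $\mathbb R^d$ with normalized objective $\mathcal E$. For a positive $h\in\Delta_C$, the following are equivalent.*

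1. *Algorithm 1 converges to $h$ on some data set with normalized objective $\mathcal E$.*
2. *The tangent plane of $\mathcal E$ at $h$ is nonnegative on $\Delta_C$.*
3. *$\mathcal E(h)\le\mathcal E(h')\max_c(h_c/h'_c)$ for every positive $h'\in\Delta_C$.*

*The data set in item 1 can be taken in $\mathbb R^{d+1}$, with twice as many source points, and with $h^t=h$ for all $t$. If the objective only has to be preserved up to an additive constant, such a data set exists for every positive $h$.*

Item 3 is therefore the strongest guarantee that can be stated in terms of $\mathcal E$. It also bounds the approximation ratio, and the bound is sharp already on the line.

**Proposition 3.** *For every positive $h\in\Delta_C$, and in particular for $h=h^\star$,*

$$F_\epsilon(\hat h)\le F_\epsilon(h)/\min_ch_c.\tag{2}$$

*Conversely, let $p\in(0,1/2]$ be rational and let $A<1/p$. For every $K$, there is a two-class data set in $[0,1]$ such that, as $\epsilon\to0$, $\min_ch_c^\star$ tends to $p$ and $F_\epsilon(\hat h)/F_\epsilon(h^\star)$ tends to a limit larger than $A$.*

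## 4 JCPOT UNDER THE TARGET SHIFT

We now sample the data. Given class distributions $P_1,\dots,P_C$, write $P_h=\sum_ch_cP_c$. All points are independent. Those in $I_c^{(k)}$ have law $P_c$, and the target points have law $P_\pi$, where $\pi\in\Delta_C$ is positive.

Throughout this section, the total number of points $N$ tends to infinity, while $K$, $C$, $\lambda$ and $\pi$ stay fixed. We assume that $n\ge\kappa N$ and $n_c^{(k)}\ge\kappa N$ for a fixed $\kappa>0$. The regularization $\epsilon=\epsilon_N>0$ tends to zero at any speed. The dimension and the class distributions may depend on $N$. The critical dimension turns out to be

$$m_N=\min(\log N,\,1/\epsilon_N).$$

### 4.1 Consistency in Low Dimension

**Proposition 4.** *Suppose that the $P_c$ are supported in a ball of fixed radius in $\mathbb R^D$, with $D/m_N\to0$. Then $W_2(P_{\hat h},P_\pi)$ and $W_2(P_{h^\star},P_\pi)$ tend to zero in probability.*

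### 4.2 Arbitrary Limits in High Dimension

Fix *signal* distributions $Q_1,\dots,Q_C$ on $\mathbb R^{d_0}$ that are linearly independent, absolutely continuous and compactly supported. Let $\Omega$ be the union of their supports. Given a constant $\sigma^2$ and a continuous *profile* $\varphi:\Omega\to[0,\sigma^2]$, let $P_c$ be the law of

$$\Big(S,\ \sqrt{\sigma^2+\xi\varphi(S)}\;U\Big)\in\mathbb R^{d_0+d}.\tag{3}$$

Here $S\sim Q_c$, $\xi$ is a fair sign, $U$ is uniform on the unit sphere of $\mathbb R^d$, and the three are independent. The dimension $d\ge1$ may depend on $N$.

Given $S$, the noise is independent of the label. It has mean zero and covariance $\sigma^2I/d$, whatever the value of $S$. Target shift holds exactly. We can now state the main result.

**Proposition 5.** *For any such signal distributions and any positive $\pi,\rho\in\Delta_C$, there is a continuous $\varphi\ge0$ such that the following holds in model (3). It holds for every fixed $\sigma^2\ge\max\varphi$, $K$, $\lambda$ and $\kappa$, and for every sequence $\epsilon_N\to0$. All limits are in probability.*

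1. *If $d/m_N\to0$, then $h^\star\to\pi$ and $\hat h\to\pi$.*
2. *If $d/m_N\to\infty$, then $h^\star\to\pi$ but $\hat h\to\rho$.*
3. *If $d/m_N\to\infty$ and the $Q_c$ have disjoint supports, then $\sup_{t\ge0}\|h^t-\rho\|\to0$.*

For example, let $Q_1$ and $Q_2$ be uniform on $[0,1]$ and $[2,3]$, and take $\pi=(0.99,0.01)$ and $\rho=(0.01,0.99)$. The first coordinate separates the classes, and matching sample means estimates $\pi$ at rate $N^{-1/2}$ in every dimension. Yet with $d=\lceil\log^2N\rceil$, JCPOT exchanges the two proportions. It does so for every fixed number of sources, every vanishing regularization and every stopping rule. The geometric variant, run to convergence, is consistent on the same data.

The error carries over to label propagation. At convergence, the soft label matrix $\sum_k\lambda_kD_1\gamma$ of Redko et al. (2019), where $D_1$ sums the rows of each class, gives total mass $\hat h_c$ to class $c$. In case 2 it therefore puts mass at least $\frac12\|\rho-\pi\|_1-o_P(1)$ on wrong labels.

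The construction uses a known effect of high-dimensional noise: it adds a row term and a column term to the squared distances (El Karoui, 2010; Landa et al., 2021). The objective depends on the row terms only through their class averages, which all tend to $\sigma^2$. The first pass of the algorithm responds instead to their lower envelope $\sigma^2-\varphi$. We choose $\varphi$ to be a Kantorovich potential between $Q_\rho$ and $Q_\pi$. The first pass then creates the discount that makes $\rho$ asymptotically optimal, and a monotonicity argument shows that later passes cannot undo it.

### 4.3 Weak Noise

A specially chosen profile is needed to prescribe the limit. Inconsistency itself requires much less.

**Proposition 6.** *In model (3), suppose that $\Omega$ is a convex body on which every $Q_c$ has a density bounded above and away from zero. Suppose that $\varphi$ is $\omega$-Lipschitz and that*

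$$\max_c\int\varphi\,d(Q_c-Q_\pi)>\omega^2/4.$$

*If $d/m_N\to\infty$, then $h^\star\to\pi$ in probability, and there is $\delta>0$ such that $\mathbb P(\|\hat h-\pi\|\ge\delta)\to1$.*

The left side of the condition scales linearly with $\varphi$, and the right side scales quadratically. The condition thus holds for all small positive multiples of any nonnegative Lipschitz function whose class means are not all equal. In particular, the noise level $\sigma^2$ can be arbitrarily small.

## 5 CONCLUSIONS

We showed that the JCPOT algorithm and the minimizer of the JCPOT objective are different estimators. The algorithm has a multiplicative guarantee that cannot be improved. For bounded data with all classes present, this guarantee gives consistency in dimension well below $\min(\log N,1/\epsilon)$. Well above that dimension, the output can be any positive proportion vector while the minimizer remains consistent. The geometric variant computes the minimizer, at the same order of cost per pass.

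Our statistical results concern vanishing regularization, and they leave open the critical regime $d\asymp m_N$. They also do not say that the minimizer is the more accurate estimator on every data set.

# SUPPLEMENTARY MATERIAL

## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 1

Following a dual value is standard for scaling algorithms (see Altschuler et al., 2017). Here we follow one dual value for every $h$. Define the affine functions

$$L_t(h)=\sum_k\lambda_k\big(\langle D_2h,f^t\rangle+\Psi(f^t)\big).$$

Then $L_0\equiv\beta$, and $L_t\le F_\epsilon$ by (1).

**Monotonicity.** Put $v=f^{t+1}-f^t$. Jensen's inequality and step 3 give

$$\Psi(f^{t+1})-\Psi(f^t)=-\frac\epsilon n\sum_j\log\Big(n\sum_i\gamma^t_{ij}e^{v_i/\epsilon}\Big)\ge-\epsilon\log\sum_ir_i^te^{v_i/\epsilon}=0.\tag{4}$$

By steps 2 and 3,

$$\sum_k\frac{\lambda_k}{n_c}\sum_{i\in I_c}v_i=\tau_c^t-\epsilon\log Z^t,\qquad\tau_c^t:=\epsilon\sum_k\lambda_k\log\frac{\mathrm{AM}_c(r^t)}{\mathrm{GM}_c(r^t)}\ge0.$$

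The weighted AM–GM inequality gives $Z^t\le\sum_c\sum_k\lambda_k\sum_{i\in I_c}r_i^t=1$. Consequently

$$L_{t+1}(h)-L_t(h)=\langle\tau^t,h\rangle+\alpha_t,\qquad\alpha_t\ge-\epsilon\log Z^t\ge0,$$

where $\alpha_t$ does not depend on $h$. Since $L_t(e_c)\le F_\epsilon(e_c)$, the series $\tau=\sum_t\tau^t$ and $\alpha=\sum_t\alpha_t$ converge. In particular, $\tau^t\to0$ and $Z^t\to1$. With $L_\infty(h)=\beta+\alpha+\langle\tau,h\rangle$, we have on $\Delta_C$

$$\beta=L_0\le L_1\le\dots\le L_\infty\le F_\epsilon.\tag{5}$$

**Compactness.** Fix a positive $h$ and let $a=D_2h$. Each quantity $\langle a,f^t\rangle+\Psi(f^t)$ is bounded above by (1), and their weighted sum over $k$ is at least $\beta$. So each is bounded below. On the other hand,

$$\Psi(f)\le-\max_if_i+\max_{ij}M_{ij}+\epsilon\log n^{(k)}.$$

Thus $\sum_ia_i(\max f^t-f_i^t)$ is bounded, and $f^t$ is bounded modulo constants. Adding a constant to $f^t$ changes neither $\gamma^t$ nor $L_t$.

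**The limit.** Take a subsequence along which the potentials of every source converge, modulo constants, to $\bar f$. The vectors $\bar r=r(\bar f)$ are positive. Since $\tau^t\to0$, each is constant within every class. Since $Z^t\to1$, their class sums agree across sources. Hence $\bar r=D_2\bar h$ for a single positive $\bar h$, and $h^t\to\bar h$ along the subsequence.

The equality case of (1) gives $F_\epsilon(\bar h)=L_\infty(\bar h)$. By (5), $\bar h$ minimizes the strictly convex function $F_\epsilon-\langle\tau,\cdot\rangle$, so it does not depend on the subsequence. The couplings $\gamma(\bar f)$ are the unique optimal ones for $\bar h$. This proves convergence, together with

$$L_\infty(\hat h)=F_\epsilon(\hat h).\tag{6}$$

**The geometric variant.** The same computation holds with $\tau^t$ replaced by zero. Now

$$Z^t=\sum_c\prod_k\big(n_c\mathrm{GM}_c(r^t)\big)^{\lambda_k}\le\sum_c\prod_k\big(n_c\mathrm{AM}_c(r^t)\big)^{\lambda_k}\le1.$$

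Since $Z^t\to1$, both inequalities are equalities at $\bar r$. So again $\bar r=D_2\bar h$, and this time $\bar h$ minimizes $F_\epsilon$. In particular, $h^\star$ is positive. ∎

### A.2 Proof of Proposition 2

By (1), $f$ is a subgradient of $T$ at $a$ exactly when $r(f)=a$. For positive $a$, such an $f$ is unique modulo constants. So $T$ and $\mathcal E$ are differentiable in the relative interiors of their simplices. In each source, choose $f$ with $r(f)=D_2h$. The tangent plane of $\mathcal E$ at $h$ is

$$\ell(h')=\sum_k\lambda_k\big(\langle D_2h',f\rangle+\Psi(f)\big)-\beta=\sum_ch'_c\ell_c,\qquad\ell_c:=\ell(e_c).$$

**1 ⇒ 2.** By (5) and (6), the tangent plane at the output is $L_\infty-\beta\ge0$.

**2 ⇒ 3.** Since every $\ell_c\ge0$,

$$\mathcal E(h)=\sum_ch_c\ell_c\le\ell(h')\max_c\frac{h_c}{h'_c}\le\mathcal E(h')\max_c\frac{h_c}{h'_c}.$$

**3 ⇒ 2.** Taking $h'=(1-\theta)h+\theta e_c$ gives $\mathcal E(h')\ge(1-\theta)\mathcal E(h)$. Differentiating at $\theta=0$ gives $\ell_c-\mathcal E(h)\ge-\mathcal E(h)$.

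**2 ⇒ 1.** Since $\ell_c\ge0$, there is $\theta_c\ge0$ with $\cosh(\theta_c/\epsilon)=e^{\ell_c/\epsilon}$. Give every target point a new coordinate equal to zero. Replace each source point $i\in I_c$ by two copies of class $c$, with new coordinates $\sqrt{w_{i,\pm}}$, where

$$w_{i,\pm}=A-f_i+\ell_c\pm\theta_c.$$

The constant $A$ is chosen to make all these numbers nonnegative. The new costs are $M_{ij}+w_{i,\pm}$.

By the choice of $\theta_c$,

$$\tfrac12\big(e^{-w_{i,+}/\epsilon}+e^{-w_{i,-}/\epsilon}\big)=e^{(f_i-A)/\epsilon}.$$

So the first coupling on the new data becomes $\gamma(f)$ when the copies are merged. It follows that $h^0=h$ and that the new value of $\beta$ is $\tilde\beta=A+\sum_k\lambda_k\Psi(f)$.

The first row sums are $\frac{h_c}{2n_c}e^{(A-f_i-w_{i,\pm})/\epsilon}$, so step 3 gives $f^1_{i,\pm}=f_i+w_{i,\pm}-A$. The next coupling is therefore $\gamma(f)$ with every row split into two equal halves. Its row sums are $h_c/(2n_c)$, and the algorithm is stationary from then on.

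It remains to compute the new objective $\tilde F_\epsilon$. Two copies have the same prescribed mass. Averaging their rows preserves the constraints and the linear cost, and does not increase $\mathrm{KL}(\cdot|u)$. When the two rows are equal, merging them preserves $\mathrm{KL}(\cdot|u)$. Hence

$$\tilde F_\epsilon(h')=F_\epsilon(h')+A-\sum_k\lambda_k\langle D_2h',f\rangle+\ell(h')=F_\epsilon(h')-\beta+\tilde\beta.$$

So the normalized objective is unchanged.

For an arbitrary positive $h$, run the same construction with $\ell_c+A'$ in place of $\ell_c$, where $A'$ makes these numbers nonnegative. The output is $h$, and the normalized objective is $\mathcal E+A'$. ∎

### A.3 Proof of Proposition 3

Inequality (2) follows from item 3 of Proposition 2, because $\beta\ge0$ and $1\le\max_c(\hat h_c/h_c)\le1/\min_ch_c$.

For the converse, choose a rational $q\in(p,1)$ and put $\theta=p/q$. Choose $x\in(0,1/2)$ with $x^2>\theta(1-x)^2$. The sources are identical, and the data are as follows.

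- The target has a fraction $p$ of its points at $1$ and the rest at $0$.
- Class 1 lies at $0$.
- Class 2 has a fraction $\theta$ of its points at $1$ and the rest at $x$.

Write $y=h_2$. The monotone coupling gives

$$F_0(y)=\begin{cases}p-y+y(1-\theta)(1-x)^2,&0\le y\le p,\\(p-\theta y)(1-x)^2+(y-p)x^2,&p\le y\le q,\\\theta y-p+y(1-\theta)x^2,&q\le y\le1.\end{cases}$$

This function is strictly decreasing on $[0,p]$ and strictly increasing on $[p,1]$. As $\epsilon\to0$, $F_\epsilon\to F_0$ uniformly, so $h_2^\star\to p$. The formula also shows that $F_0(y)\ge\ell(y):=y(1-\theta)x^2$, with equality only at $y=q$.

On any data set, step 3 can be rewritten as

$$f_i^{t+1}=\epsilon\log\frac{h_c^t\,n^{(k)}}{n_c}-\epsilon\log\Big(\frac1n\sum_je^{(g_j(f^t)-M_{ij})/\epsilon}\Big),\qquad i\in I_c.\tag{7}$$

In our example, $g_j(0)\to0$ and $h^0\to(1-p,p)$. Thus $f_i^1\to\min_jM_{ij}$, and (4) gives $L_1\ge\ell-o(1)$.

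By (5), the affine function $L_\infty-\ell$ is at least $-o(1)$ on $[0,1]$. At the interior point $q$, it is at most $F_\epsilon(q)-\ell(q)=o(1)$. It therefore tends to zero uniformly. Now (6) gives $F_0(\hat h_2)-\ell(\hat h_2)\to0$, so $\hat h_2\to q$. The ratio tends to

$$\frac{F_0(q)}{F_0(p)}=\frac qp\Big(\frac x{1-x}\Big)^2.$$

This exceeds $A$ once $q$ is close to $1$ and $x$ is close to $1/2$. ∎

## B PROOFS FOR SECTION 4

We use two elementary facts. First, for $\gamma\in\Pi(a,b)$ and $h\in\Delta_C$,

$$\mathrm{KL}(\gamma|u)=\mathrm{KL}(a|u)+\mathrm{KL}(\gamma|a\otimes b),\qquad\mathrm{KL}(D_2h|u)\le\log(1/\kappa).\tag{8}$$

The second is a one-sided form of the block approximation of Carlier et al. (2017). Partition the source indices into $J$ groups. For $i$ in a group $G$ of positive mass, set

$$\gamma'_{ij}=\frac{a_i}{a(G)}\sum_{i'\in G}\gamma_{i'j},$$

and set the remaining rows to zero. Then $\gamma'\in\Pi(a,b)$. Also $\mathrm{KL}(\gamma'|a\otimes b)\le\log J$, because this divergence is the mutual information between the group and $j$. If a cost varies by at most $\delta$ as $i$ ranges over any group, its averages under $\gamma$ and $\gamma'$ differ by at most $\delta$.

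### B.1 Proof of Proposition 4

Let $R$ be the radius and fix $\eta>0$. Partition the ball into $J\le(1+4R/\eta)^D$ cells of diameter at most $\eta$. By assumption, $J=N^{o(1)}$ and $\epsilon\log J\to0$.

Let $\hat P$ be the empirical measure of $n'\ge\kappa N$ draws from a law $P$ on the ball. The expected total variation distance between their cell histograms is at most $\frac12\sqrt{J/n'}$. Coupling as much mass as possible within cells gives

$$\mathbb E\,W_2^2(\hat P,P)\le\eta^2+2R^2\sqrt{J/n'}.$$

Since $\eta$ is arbitrary, $W_2(\hat P,P)\to0$ in probability for every source class and for the target. Convexity of $W_2^2$ under mixtures and the triangle inequality give $\sup_h|F_0(h)-W_2^2(P_h,P_\pi)|\to0$ in probability.

The block approximation and (8) give $0\le F_\epsilon-F_0\le4R\eta+\epsilon\log(J/\kappa)$. So the same uniform convergence holds for $F_\epsilon$. In particular, $F_\epsilon(\pi)\to0$. By (2),

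$$F_\epsilon(h^\star)\le F_\epsilon(\hat h)\le F_\epsilon(\pi)/\min_c\pi_c\to0,$$

and both claims follow. ∎

### B.2 The Objective in High Dimension

In Sections B.2 and B.3 we work in model (3), with any continuous profile, and assume $d/m_N\to\infty$. Note that $m_N\to\infty$.

Fix a source. Write $s_i$, $\xi_i$, $U_i$ and $w_i=\sigma^2+\xi_i\varphi(s_i)$ for its variables, and use primes for those of the target. Then

$$M_{ij}=\|s_i-s'_j\|^2+w_i+w'_j-z_{ij},\qquad z_{ij}=2\sqrt{w_iw'_j}\,\langle U_i,U'_j\rangle.\tag{9}$$

We have $0\le M_{ij}\le B:=\operatorname{diam}(\Omega)^2+8\sigma^2$.

For a probability vector $a$, put $\mu_a=\sum_ia_i\delta_{s_i}$. Let $V(\mu)=W_2^2(\mu,Q_\pi)$. This function is convex and uniformly continuous on the $W_2$-compact set of probability measures on $\Omega$. By the law of large numbers, the empirical signal distributions converge in $W_2$, and the averages of $w$ over each class and over the target tend to $\sigma^2$.

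**Lemma 1.** *For each fixed $A$, the supremum of $\sum_{ij}\gamma_{ij}|z_{ij}|$ over probability matrices $\gamma$ with $\mathrm{KL}(\gamma|u)\le Am_N$ tends to zero in probability.*

*Proof.* Let $Y_{ij}=\langle U_i,U'_j\rangle$. Its even moments satisfy

$$\mathbb EY_{ij}^{2l}=\frac{(2l-1)!!}{d(d+2)\cdots(d+2l-2)}\le\frac{(2l-1)!!}{d^l}.$$

Comparison with a standard Gaussian gives $\mathbb Ee^{dY_{ij}^2/4}\le\sqrt2$. So $X=\sum_{ij}u_{ij}e^{dY_{ij}^2/4}\ge1$ is bounded in probability. The Gibbs variational inequality gives, for all $\gamma$ simultaneously,

$$\frac d4\sum_{ij}\gamma_{ij}Y_{ij}^2\le\mathrm{KL}(\gamma|u)+\log X.$$

Since $|z_{ij}|\le4\sigma^2|Y_{ij}|$, the square of the supremum is at most $64\sigma^4(Am_N+\log X)/d$. ∎

**Lemma 2.** *For each fixed $A$, uniformly over probability vectors $a$ with $\mathrm{KL}(a|u)\le Am_N$,*

$$T(a)=V(\mu_a)+\langle a,w\rangle+\sigma^2+\epsilon\,\mathrm{KL}(a|u)+o_P(1).$$

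*Proof.* Let $\gamma$ be optimal for $T(a)$. Comparison with the product coupling gives $\mathrm{KL}(\gamma|a\otimes b)\le B/\epsilon$. This mutual information is also at most $\log n$. By (8), $\mathrm{KL}(\gamma|u)=O(m_N)$, so Lemma 1 removes the term $z$ in (9). The signal part of the cost is at least $V(\mu_a)-o_P(1)$, and $\mathrm{KL}(\gamma|u)\ge\mathrm{KL}(a|u)$. This proves the lower bound.

For the upper bound, take a coupling in $\Pi(a,b)$ that is optimal for the signal cost. Apply the block approximation with a fixed partition of $\Omega$ into $J$ cells of diameter at most $\eta$. The signal cost increases by at most $2\eta\operatorname{diam}(\Omega)$. The new coupling satisfies $\mathrm{KL}(\gamma'|u)\le\mathrm{KL}(a|u)+\log J$, so Lemma 1 applies again. Let $N\to\infty$ and then $\eta\to0$. ∎

Taking $a=D_2h$ and using (8), we obtain

$$\sup_{h\in\Delta_C}\big|F_\epsilon(h)-V(Q_h)-2\sigma^2\big|=o_P(1).\tag{10}$$

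By linear independence, the continuous function $h\mapsto V(Q_h)$ vanishes only at $\pi$. Thus $h^\star\to\pi$ for every profile.

### B.3 The First Pass

For $s,s'\in\Omega$, define

$$\psi(s')=\min_{s\in\Omega}\big\{\|s-s'\|^2-\varphi(s)\big\},\qquad\Gamma(s,s')=\|s-s'\|^2-\varphi(s)-\psi(s')\ge0.$$

Both functions are continuous.

**Lemma 3.** *Suppose that $\Gamma$ has a zero in $\operatorname{supp}Q_c\times\Omega$ for every $c$. Then, uniformly in $h\in\Delta_C$,*

$$L_1(h)\ge2\sigma^2+\int\varphi\,dQ_h+\int\psi\,dQ_\pi-o_P(1).\tag{11}$$

*Moreover, in every source,*

$$V(\mu_{r^0})\le\int\varphi\,d\mu_{r^0}+\int\psi\,dQ_\pi+o_P(1).\tag{12}$$

*Proof.* Put $g=g(0)$, $\bar g_j=\sigma^2+w'_j+\psi(s'_j)$ and $\Gamma_{ij}=\Gamma(s_i,s'_j)$. We have $0\le g_j\le B$, and (9) reads

$$M_{ij}=\bar g_j+\Gamma_{ij}+(1+\xi_i)\varphi(s_i)-z_{ij}.\tag{13}$$

We first record a property of the low-noise points. Let $O$ be a fixed open set that meets $\operatorname{supp}Q_c$, and let

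$$G(c,O)=\{i\in I_c:\ s_i\in O,\ \xi_i=-1\}.$$

With probability tending to one, this set contains at least a fixed positive fraction of the source. Given the signals and the signs, the vectors $\sqrt{w_i}U_i$ are independent, centered and bounded. The norm of their average over $G=G(c,O)$ therefore tends to zero in probability. Hence

$$\max_j\Big|\frac1{|G|}\sum_{i\in G}z_{ij}\Big|=o_P(1).\tag{14}$$

**Step 1: an upper bound on $g$.** Fix $\eta>0$. Cover $\Omega$ by finitely many open sets that meet it, on each of which $\Gamma(\cdot,s')$ varies by at most $\eta$ for every $s'$. Given $j$, choose such a set $O$ containing a zero of $\Gamma(\cdot,s'_j)$, and a class $c$ whose support meets $O$. Restrict the sum defining $g_j$ to $G=G(c,O)$. Jensen's inequality, (13) and (14) give

$$g_j\le\frac1{|G|}\sum_{i\in G}M_{ij}+\epsilon\log\frac{n^{(k)}}{|G|}\le\bar g_j+\eta+o_P(1).$$

Only finitely many sets $G$ occur, and $\eta$ is arbitrary. So

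$$\max_j(g_j-\bar g_j)\le o_P(1).\tag{15}$$

**Step 2: convergence of $g$.** We have $\mathrm{KL}(\gamma^0|u)\le\min(2\log N,B/\epsilon)$. By (13) and Lemma 1,

$$\langle b,g\rangle=\langle\gamma^0,M\rangle+\epsilon\,\mathrm{KL}(\gamma^0|u)\ge\langle b,\bar g\rangle+\langle\gamma^0,\Gamma\rangle-o_P(1).$$

Together with (15), this yields

$$\frac1n\sum_j|g_j-\bar g_j|=o_P(1),\qquad\langle\gamma^0,\Gamma\rangle=o_P(1).\tag{16}$$

The first relation gives $\Psi(0)\to2\sigma^2+\int\psi\,dQ_\pi$. The second gives (12), by using $\gamma^0$ as a coupling of the signals.

**Step 3: the class masses.** Fix $c$ and $\eta>0$. By hypothesis, there are open sets $O$ and $O'$, meeting $\operatorname{supp}Q_c$ and $\Omega$ respectively, such that $\Gamma\le\eta$ on $(O\times O')\cap\Omega^2$. Let $G=G(c,O)$ and $G'=\{j:s'_j\in O'\}$. Since $\pi$ is positive, $G'$ contains at least a fixed positive fraction of the target with probability tending to one. Jensen's inequality, (13), (14) and (16) give

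$$\epsilon\log\sum_{i\in I_c}r_i^0\ge\epsilon\log\frac{|G||G'|}{n^{(k)}n}+\frac1{|G||G'|}\sum_{i\in G,\,j\in G'}(g_j-M_{ij})\ge-\eta-o_P(1).$$

This holds in every source, and $Z^0\le1$. Hence $\epsilon\log h_c^0\to0$ in probability.

**Step 4: the new potentials.** Define a probability matrix by $\tilde\gamma_{ij}=\gamma^0_{ij}/(n_cr_i^0)$ for $i\in I_c$, and by zero elsewhere. For $i\in I_c$,

$$n_cn\,\tilde\gamma_{ij}=\frac{e^{(g_j-M_{ij})/\epsilon}}{n^{(k)}r_i^0}\le e^{2B/\epsilon}.$$

Thus $\mathrm{KL}(\tilde\gamma|u)\le\min(2\log N,\,2B/\epsilon+\log(1/\kappa))$, and Lemma 1 applies to $\tilde\gamma$. The divergence of $\tilde\gamma$ from the uniform law on $I_c\times\{1,\dots,n\}$ is nonnegative. Therefore

$$-\frac\epsilon{n_c}\sum_{i\in I_c}\log(n^{(k)}r_i^0)\ge\sum_{ij}\tilde\gamma_{ij}(M_{ij}-g_j)\ge\frac1{n_c}\sum_{i\in I_c}(1+\xi_i)\varphi(s_i)-o_P(1),$$

where the second inequality uses (13) and (15). The last average tends to $\int\varphi\,dQ_c$.

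Now $f_i^1=\epsilon\log(h_c^0n^{(k)}/n_c)-\epsilon\log(n^{(k)}r_i^0)$. By Step 3, the average of $f^1$ over $I_c$ is at least $\int\varphi\,dQ_c-o_P(1)$. Finally, $\Psi(f^1)\ge\Psi(0)$ by (4). With Step 2, this proves (11). ∎

### B.4 Proof of Proposition 5

**The profile.** Kantorovich duality on the compact set $\Omega$ (Santambrogio, 2015, Chapter 1) provides a continuous $\varphi$ such that, with $\psi$ as in Section B.3,

$$\int\varphi\,dQ_\rho+\int\psi\,dQ_\pi=V(Q_\rho).\tag{17}$$

Add a constant so that $\min\varphi=0$. The function $\Gamma$ vanishes on the support of an optimal coupling of $Q_\rho$ and $Q_\pi$. That support is compact, and its first projection is $\operatorname{supp}Q_\rho=\Omega$. So the hypothesis of Lemma 3 holds.

**Item 1.** Projection onto the signal gives $W_2(Q_h,Q_\pi)\le W_2(P_h,P_\pi)$. The claim follows from Proposition 4, with $D=d_0+d$, and from linear independence.

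**Items 2 and 3.** We already know from (10) that $h^\star\to\pi$. For a probability measure $\mu$ on $\Omega$, define

$$\mathcal J(\mu)=\tfrac12V(\mu)+\tfrac12V(Q_\rho)-V\big(\tfrac12\mu+\tfrac12Q_\rho\big)\ge0.$$

This continuous function vanishes only at $Q_\rho$, because $V$ is strictly convex when $Q_\pi$ is absolutely continuous (Santambrogio, 2015, Proposition 7.19). Indeed, if $\mathcal J(\mu)=0$, the average of the two optimal couplings is optimal. By Brenier's theorem it is induced by a map from $Q_\pi$, which forces the two couplings to coincide.

We claim that in every source

$$\sup_{t\ge0}\mathcal J(\mu_{r^t})=o_P(1).\tag{18}$$

For $t=0$, combine (12), (17) and the duality bound $V(\nu)\ge\int\varphi\,d\nu+\int\psi\,dQ_\pi$ at the midpoint $\nu=\frac12(\mu_{r^0}+Q_\rho)$.

Let $t\ge1$. By (7), the entries of $f^t$ within one class differ by at most $B$. The entries of $r^t$ within one class therefore have ratios at most $e^{2B/\epsilon}$, so $r_i^t\le e^{2B/\epsilon}/n_c$. It follows that

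$$\mathrm{KL}(r^t|u)\le\min\big(\log N,\ 2B/\epsilon+\log(1/\kappa)\big).$$

Put $a=D_2\rho$ and $a^t=\frac12(r^t+a)$. By convexity and (8),

$$\mathrm{KL}(a^t|u)\le\tfrac12\mathrm{KL}(r^t|u)+\tfrac12\log(1/\kappa).$$

So Lemma 2 applies to $r^t$ and to $a^t$, with errors that are uniform in $t$.

Apply (1) with the potential $f^t$, as an inequality at $a^t$ and as an equality at $r^t$. Summing over sources gives

$$\sum_k\lambda_k\big(T(a^t)-\tfrac12T(r^t)\big)\ge\tfrac12L_t(\rho)\ge\tfrac12L_1(\rho)\ge\tfrac12V(Q_\rho)+\sigma^2-o_P(1).$$

Here we used the monotonicity (5), and then (11) and (17). On the other hand, $\mu_a\to Q_\rho$ and $\langle a,w\rangle\to\sigma^2$. Lemma 2 and the bound on $\mathrm{KL}(a^t|u)$ therefore give

$$T(a^t)-\tfrac12T(r^t)\le V\big(\tfrac12\mu_{r^t}+\tfrac12Q_\rho\big)-\tfrac12V(\mu_{r^t})+\sigma^2+o_P(1).$$

Comparing the last two displays, we get $\sum_k\lambda_k\mathcal J(\mu_{r^t})\le o_P(1)$, uniformly in $t\ge1$. The terms are nonnegative and the weights are fixed and positive, so (18) follows.

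By compactness, $\mathcal J$ is bounded away from zero outside any neighborhood of $Q_\rho$. Hence, in every source,

$$\sup_{t\ge0}W_2(\mu_{r^t},Q_\rho)=o_P(1).\tag{19}$$

Let $t\to\infty$. By Proposition 1, $r^t\to D_2\hat h$. Since $\sup_hW_2(\mu_{D_2h},Q_h)=o_P(1)$, we obtain $W_2(Q_{\hat h},Q_\rho)\to0$. Linear independence gives $\hat h\to\rho$, which completes item 2.

If the supports are disjoint, their indicator functions are continuous on $\Omega$. By (19), $\sum_{i\in I_c}r_i^t=\mu_{r^t}(\operatorname{supp}Q_c)$ then tends to $\rho_c$ in every source, uniformly in $t$. Step 2 of Algorithm 1 gives item 3. ∎

### B.5 Proof of Proposition 6

Consistency of $h^\star$ follows from (10). All classes have support $\Omega$, so the hypothesis of Lemma 3 holds by the definition of $\psi$. The Lipschitz bound gives

$$\psi(s')\ge-\varphi(s')+\min_{v\ge0}(v^2-\omega v)=-\varphi(s')-\omega^2/4.$$

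So there is a class $c$ with $\ell:=\int\varphi\,dQ_c+\int\psi\,dQ_\pi>0$.

For fixed $\theta\in(0,1)$, relations (5), (6), (10) and (11) give

$$F_\epsilon\big((1-\theta)\hat h+\theta e_c\big)\ge(1-\theta)F_\epsilon(\hat h)+\theta L_1(e_c)\ge2\sigma^2+\theta\ell-o_P(1).$$

Using (10) once more,

$$V\big((1-\theta)Q_{\hat h}+\theta Q_c\big)\ge\theta\ell-o_P(1).\tag{20}$$

Peyre (2018) proved that

$$W_2(\mu,\nu)\le2\sup\Big\{\Big|\int\chi\,d(\nu-\mu)\Big|:\ \int\|\nabla\chi\|^2d\mu\le1\Big\}.$$

Take $\mu=Q_\pi$ and $\nu=(1-\theta)Q_\pi+\theta Q_c$. The density bounds and the Poincaré inequality on the convex body $\Omega$ show that the supremum is $O(\theta)$. Hence $V(\nu)=O(\theta^2)$.

Fix $\theta$ so small that $V(\nu)<\theta\ell/2$. By continuity, there is $\delta>0$ such that $V((1-\theta)Q_h+\theta Q_c)<\theta\ell/2$ whenever $\|h-\pi\|<\delta$. By (20), the probability that $\hat h$ lies in this neighborhood tends to zero. ∎
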